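\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{A Short Proof of Xie's All-Cast Rate Region\\ by Greedy Relaying with Start-Up Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given that Xie's rate region for the all-source all-cast problem is achievable in every discrete memoryless network. The nodes follow his greedy relay rule, with one modification: each node begins to relay each source after a prescribed finite delay. The delays are obtained from Brouwer's fixed-point theorem, and they remain constant throughout the transmission. No claim is made about the rule without these start-up delays.
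\end{abstract}

\section{Introduction}

In the all-source all-cast problem, every node of a network has a message for all the others. An achievable rate region for this problem was given by Xie \cite{greedy}, with one inequality for each cut of the network. It is based on a greedy version of omnidirectional relaying \cite{omni}, which combines decode-and-forward \cite{covelg} with network coding \cite{acly}. The main difficulty is timing. A node can forward only what it has decoded, while what it can decode depends on what the other nodes have forwarded.

This paper proves the achievability of the whole region without tracking the spread of the messages from block to block. We look instead for constant relay delays that all the nodes can meet. Whatever the delays are, the cut around the slowest nodes shows that some node has a positive decoding margin for some source. A fixed-point argument then finds delays at which all the margins are equal, and therefore all positive.

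The resulting code obeys the greedy rule once these delays have been set at start-up, whereas the scheme of \cite{greedy} has no start-up delays. This difference is discussed in Section \ref{scheme}. The periodic and Gaussian regions of \cite{greedy} follow with the same modification.

\section{The Network Model}

Let $\cN=\{1,\ldots,n\}$, $n\ge 2$, be the set of nodes. Node $i$ has an input $X_i$ and an output $Y_i$, both with finite alphabets, and the channel $p(y_1,\ldots,y_n|x_1,\ldots,x_n)$ is memoryless. The nodes hold independent uniform messages. Each input symbol may depend on the message and the past outputs of its own node. A nonnegative vector $(R_1,\ldots,R_n)$ is \emph{achievable} if there are codes, with rates arbitrarily close to it, under which all nodes recover all messages with arbitrarily small probability of error.

For $\cA\subseteq\cN$, write $X_\cA=(X_j:j\in\cA)$ and $\cA^c=\cN\setminus\cA$. Given a product distribution of the inputs, put
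$$
I_i(\cA)=I(X_\cA;Y_i|X_{\cA^c}),\qquad I_i(\emptyset)=0.
$$
Logarithms are to base 2, and inequalities between vectors are componentwise.

\section{Greedy Relaying with Start-Up Delays}
\label{scheme}

Time is divided into blocks $b=1,2,\ldots$ of $L$ channel uses. Source $j$ splits its data into messages $w_j(1),\ldots,w_j(B)$, each with $\lfloor 2^{LR_j}\rfloor$ possible values. For $s\le 0$ and for $s>B$, let $w_j(s)$ be a dummy, that is, a constant known to everyone.

The greedy rule of \cite{greedy} is as follows. After each block, a node decodes whatever it can. In the next block it takes, for each source, the earliest message that it has not yet sent, and adds it to its transmission if it knows it. We let the codeword be indexed by all the messages added so far.

It remains to say where the nodes begin. We fix integers $d_{ij}\ge 1$ for $j\ne i$, called the \emph{start-up delays}, put $d_{ii}=0$, and let node $i$ begin source $j$ with $w_j(1-d_{ij})$. Thus it works through $d_{ij}$ dummies before it reaches $w_j(1)$. As long as node $i$ never has to wait for a message, its codeword in block $b$ is indexed by
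\begin{equation}
\label{index}
\big(w_j(s):\ j\in\cN,\ s\le b-d_{ij}\big).
\end{equation}

\begin{theorem}
\label{main}
Fix a distribution $p(x_1)\cdots p(x_n)$. Suppose that every nonempty proper subset $\cS$ of $\cN$ contains a node $i$ with
\begin{equation}
\label{cut}
\sum_{j\in\cS^c}R_j<I(X_{\cS^c};Y_i|X_\cS).
\end{equation}
Then $(R_1,\ldots,R_n)$ is achievable by the greedy rule with suitable start-up delays $d_{ij}$. These do not depend on $B$ or $L$, and node $i$ decodes $w_j(s)$, $j\ne i$, by the end of block $s+d_{ij}-1$.
\end{theorem}

The channel class and the rate region are exactly those of \cite[Thm 3.1]{greedy}; the case $n=3$ goes back to \cite{xie07}. The argument in \cite{greedy} has three parts: a multiple-access lemma imported from \cite[Sec.~IV]{omni}, an induction on the sets of sources that the nodes have reached, and a separate argument that the delays stay bounded. The proof in Section \ref{proof} uses none of them. It applies (\ref{cut}) once, and otherwise needs only Brouwer's theorem and the usual joint typicality bound.

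In one respect Theorem \ref{main} says less than \cite{greedy}. There, the rule is started without delays, and the delays that then arise are asserted to stay bounded. We neither use nor prove that assertion. The argument given for it repeatedly enlarges a set $\cS$ of nodes with unbounded delay. Since (\ref{cut}) is conditioned on $X_\cS$, this appears to require that the node $i$ in (\ref{cut}) has decoded the recent transmissions of all of $\cS$, which we have not been able to justify in general. Our start-up delays depend on the channel, the input distribution and the rates, but they cost no rate.

Several ingredients of the proof are borrowed. Constant relay delays, and the choice of a set of messages to treat as noise, appear in \cite{omni}. They are developed further by Ponniah and Xie \cite{flow}, who also index codewords directly by tuples of messages. Their main theorem meets the timing constraints at any one chosen node, while here the constraints must hold at all nodes together. The passage from ``always one positive margin'' to ``somewhere all positive'' is a form of the Knaster--Kuratowski--Mazurkiewicz lemma \cite{kkm}, which plays the same role in the small-gain theory of \cite{drw}. We derive it with an adjustment map of the kind used by Nash \cite{nash}.

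The input distribution may also vary periodically. Divide each block into phases $q=1,\ldots,Q$, where phase $q$ takes a rational fraction $\lambda_q$ of the block and has its own product distribution. Let $I^{(q)}$ denote mutual information under that distribution. We then obtain the regions of \cite[Thms 3.2 and 3.3]{greedy}.

\begin{theorem}
\label{periodic}
Suppose that every nonempty proper subset $\cS$ of $\cN$ contains a node $i$ with
$$
\sum_{j\in\cS^c}R_j<\sum_{q=1}^Q\lambda_q I^{(q)}(X_{\cS^c};Y_i|X_\cS).
$$
Then $(R_1,\ldots,R_n)$ is achievable by the greedy rule with suitable start-up delays.
\end{theorem}

\section{Full-Duplex and Half-Duplex Gaussian Networks}

Suppose that in phase $q$ the nodes of a set $\cT_q$ transmit, and each node $i$ of a set $\cR_q$ receives
$$
Y_i=\sum_{j\in\cT_q\setminus\{i\}}g_{j,i}X_j+Z_i,
$$
where $Z_i$ is white circularly symmetric complex Gaussian noise of variance $N$. The power of node $j$, averaged over its transmitting slots up to any time, may not exceed $P_j>0$. Full duplex is the case $Q=1$, $\cT_1=\cR_1=\cN$, and half duplex is the case $\cR_q=\cT_q^c$. The following statement covers the regions of \cite[Thms 4.1 and 5.1]{greedy}.

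\begin{theorem}
\label{gauss}
Suppose that every nonempty proper subset $\cS$ of $\cN$ contains a node $i$ with
$$
\sum_{j\in\cS^c}R_j<\sum_{q:\,i\in\cR_q}\lambda_q
\log\bigg(1+\frac1N\sum_{j\in\cS^c\cap\cT_q}|g_{j,i}|^2P_j\bigg).
$$
Then $(R_1,\ldots,R_n)$ is achievable by the greedy rule with suitable start-up delays.
\end{theorem}

\section{Proofs of the Theorems}
\label{proof}

\paragraph*{Proof of Theorem \ref{main}}
At first we allow real delays. Let $d=(d_{ij})$ be any nonnegative matrix with zero diagonal, and let $d_i$ be its $i$th row. For a vector $0\le u\le d_i$ and $t\ge 0$, define
\begin{align*}
\cA_t(u)&=\{l\in\cN:\ u_j>t+d_{lj}\text{ for some }j\},\\
E_i(u)&=\int_0^\infty I_i(\cA_t(u))\,dt-\sum_{j}R_ju_j.
\end{align*}
For integer arguments, $\cA_t(u)$ is the set of nodes whose index (\ref{index}), $t$ blocks ago, involved one of the latest $u_j$ messages of some source $j$. So $E_i(u)$ compares the information that node $i$ has received about these messages with their total rate. For $k\ne i$, define the \emph{margin}
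\begin{equation}
\label{margin}
m_{ik}(d)=\max_{0\le v\le d_i}\ \min_{\substack{v\le u\le d_i\\ u_k=d_{ik}}}\ \big[E_i(u)-E_i(v)\big].
\end{equation}
In Step 3, $v$ will describe the messages that node $i$ treats as noise, and $u$ an error that affects the next message it must relay for source $k$.

We note three properties. First, multiplying $d$ and $u$ by $c>0$ multiplies $E_i(u)$ by $c$. Second, $m_{ik}(d)>0$ implies $d_{ik}>0$, because otherwise $u=v$ is allowed in (\ref{margin}). Third, $m_{ik}$ is continuous. Indeed, $l\in\cA_t(u)$ exactly when $t<\max_j(u_j-d_{lj})$, so $E_i$ is continuous in $(d,u)$. The substitution
\begin{equation}
\label{sub}
v_j=\alpha_jd_{ij},\qquad u_j=v_j+\beta_j(d_{ij}-v_j),\qquad \alpha,\beta\in[0,1]^n,\quad \beta_k=1,
\end{equation}
puts both extrema in (\ref{margin}) over fixed compact sets. Hence the minimum is continuous in $(d,\alpha)$, and the maximum is continuous in $d$.

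\medskip
\noindent\emph{Step 1: If $d\ne0$, some margin is positive.}
Let $r$ be a row of $d$ with the largest sum, and let $\cS=\{l:d_l=r\}$. For $l\in\cS$ we have $r_l=d_{ll}=0$. Since $r\ne0$, the set $\cS$ is proper, so it contains a node $i$ satisfying (\ref{cut}).

By the choice of $r$, each row different from $r$ is smaller than $r$ in some coordinate. Hence there is $\varepsilon>0$ such that $\cA_t(r)=\cS^c$ for $0\le t<\varepsilon$. Put $v_j=\max(r_j-\varepsilon,0)$. Then $\cA_t(v)=\cA_{t+\varepsilon}(r)$ for all $t\ge0$, and so
\begin{equation}
\label{gain}
E_i(r)-E_i(v)=\varepsilon I_i(\cS^c)-\sum_{j\in\cS^c}R_j\min(r_j,\varepsilon)>0.
\end{equation}
Suppose that $m_{ik}(d)\le0$ for all $k\ne i$. By (\ref{margin}), any vector between $0$ and $d_i$ can then be raised, within that range, to one whose $k$th coordinate is $d_{ik}$, without increasing $E_i$. Starting from $v$ and doing this for each $k\ne i$ in turn, we arrive at $d_i=r$. Thus $E_i(r)\le E_i(v)$, contrary to (\ref{gain}).

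\medskip
\noindent\emph{Step 2: For some $d$, all margins are positive.}
Let $\Delta$ be the simplex of delay matrices whose entries sum to 1. By Step 1, $M(d)=\max_{i\ne k}m_{ik}(d)$ is positive on $\Delta$. Map $\Delta$ continuously into itself by
$$
d_{ik}\ \longmapsto\ \frac{d_{ik}+M(d)-m_{ik}(d)}{C(d)}\qquad(i\ne k),
$$
where $C(d)\ge1$ is the sum of the numerators. By Brouwer's theorem, a continuous map of a simplex into itself has a fixed point. At this point,
$$
M(d)-m_{ik}(d)=(C(d)-1)\,d_{ik}\qquad\text{for all }i\ne k.
$$
For a pair attaining $M(d)$, the left side is zero and $d_{ik}>0$. Hence $C(d)=1$, and every margin equals $M(d)>0$. In particular, $d_{ik}>0$ for all $i\ne k$.

For each pair $(i,k)$, take a maximizing $\alpha$ in (\ref{sub}). By continuity, the minima in (\ref{margin}) stay positive when $d$ and these finitely many vectors $\alpha$ are replaced by nearby rational ones. Now scale to clear denominators. We obtain integer delays $d_{ik}\ge1$, and for each pair $i\ne k$ an integer vector $0\le v\le d_i$, such that
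\begin{equation}
\label{good}
E_i(u)>E_i(v)\quad\text{whenever } v\le u\le d_i\text{ and }u_k=d_{ik}.
\end{equation}
Necessarily $v_k<d_{ik}$. These $d_{ik}$ are our start-up delays.

\medskip
\noindent\emph{Step 3: No node ever has to wait.}
Use $B+D$ blocks, where $D=\max d_{ik}$. For each node $l$, each block, and each value of its index (\ref{index}), draw an independent codeword of length $L$, i.i.d.\ according to $p(x_l)$. It suffices to show that after block $b$, node $i$ can decode $w_k(b-d_{ik}+1)$ for each $k\ne i$. Decoding more does not alter its transmissions, since it adds only one message per source in each block. By considering the first error, we may bound the error probabilities in the system in which all nodes encode, and know, the true values of their messages (\ref{index}).

Fix $i$, $k$, $b$ and the true messages, and take $v$ from (\ref{good}). For an integer vector $u$, let
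$$
\cW(u)=\{w_j(s):\ j\in\cN,\ b-u_j<s\le b\}.
$$
Node $i$ knows all the messages issued so far outside $\cW(d_i)$. It guesses those in $\cW(d_i)\setminus\cW(v)$, which include the wanted one. In each block $b-t$, $0\le t<b$, a guess determines the codewords of the nodes outside $\cA_t(v)$. The guess is \emph{accepted} if, in each of these blocks, those codewords are jointly typical with the sequence received by node $i$. The node reads the wanted message from any accepted guess. The correct guess is accepted with probability tending to 1 as $L\to\infty$.

Consider a guess in which the wanted message is wrong. Let $u\ge v$ be the least integer vector such that $\cW(u)$ contains all the wrongly guessed messages. Then $u\le d_i$ and $u_k=d_{ik}$, and at most $2^{L\sum_jR_j(u_j-v_j)}$ guesses give the same $u$.

In block $b-t$, such a guess assigns the true codeword to every node outside $\cA_t(u)$. If instead $l\in\cA_t(u)\setminus\cA_t(v)$, then $v_j\le t+d_{lj}<u_j$ for some $j$. So $w_j(b-u_j+1)$ is wrongly guessed and belongs to the index of node $l$ in block $b-t$. (It is not a dummy, so $t<b$.) The codewords assigned to these nodes $l$ are therefore independent of one another and of everything sent and received. By the joint typicality lemma \cite[Sec.~2.5]{elgkim}, the guess passes the test in block $b-t$ with probability at most $2^{-L(J_t-\delta)}$. Here $\delta>0$ can be made arbitrarily small through the typicality parameter, and
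$$
J_t=I\big(X_{\cA_t(u)\setminus\cA_t(v)};Y_i\,\big|\,X_{\cA_t(u)^c}\big)
=I_i(\cA_t(u))-I_i(\cA_t(v))
$$
by the chain rule.

The tests in different blocks are independent. Also, $J_t=0$ for $t\ge b$, and for integer arguments the integral in $E_i$ is a sum over $t=0,1,\ldots$. Hence the probability that some guess with this $u$ is accepted is at most
$$
2^{L\sum_jR_j(u_j-v_j)}\prod_{t=0}^{b-1}2^{-L(J_t-\delta)}
=2^{-L\,(E_i(u)-E_i(v)-b\delta)}.
$$
For fixed $B$ there are finitely many choices of $(i,k,b,u)$. By (\ref{good}), if $\delta$ is small enough, the total error probability averaged over the codebooks tends to 0 as $L\to\infty$, and some choice of codebooks does at least as well. The rates tend to $R_jB/(B+D)$, and $B$ is arbitrary.
\hfill$\Box$

\medskip
For Theorem \ref{periodic}, let $K$ be a common denominator of the $\lambda_q$. Regard $K$ channel uses, of which $K\lambda_q$ belong to phase $q$, as one use of a product channel. With independent inputs the mutual informations add, and Theorem \ref{main} applies to the rates $KR_j$.

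For Theorem \ref{gauss}, independent Gaussian inputs give the stated mutual informations. The inequalities are strict and finite in number. They therefore survive the standard discretization \cite[Sec.~3.4]{elgkim} to finite output alphabets and finite input alphabets with powers below $P_j$, and Theorem \ref{periodic} applies. A codeword of average power above $P_j$ is selected with vanishing probability and is then replaced by zeros. One initial block of zeros makes the power constraint hold at all times.

\end{document}
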